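# An Exact Bandwidth Law for Optimization and Generalization in Overparameterized Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Du, Hu, Li and Wang (2019) tied the training speed and test error of a wide two-layer ReLU network to a Gram matrix $H^\infty$, and deduced that teachers with quickly decaying Taylor coefficients are learnable. We determine what the same algorithm learns from an arbitrary Lipschitz single- or multi-index teacher. The answer is for the worst input distribution, in any dimension much larger than the logarithm of the sample size. We obtain:

(i) A bandwidth law. Regard the domain of the teacher's link function as hyperbolic space. From $n$ samples, or in $n$ steps, gradient descent learns the frequencies below $\frac2\pi\log n$ and no others. For example, its error on a single ReLU is $(0.220\ldots+o(1))/\log n$.

(ii) Exact scaling exponents. For smooth teachers, the training error, the measure $\sqrt{2y^\top(H^\infty)^{-1}y/n}$ and the test error share one exponent, which is read off from the complex singularities of the link.

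(iii) Polynomial optimality for every link and every accuracy. If a statistical query algorithm reaches error $\epsilon$ at cost $Q$, then gradient descent reaches error $O(\epsilon\sqrt{\log Q})$ at cost polynomial in $Q/\epsilon$.

The key idea is to continue the learned function analytically along hyperbolic geodesics.

## 1 Introduction

Arora et al. (2019) gave a fine-grained account of gradient descent (GD) on a wide two-layer ReLU network. Labels $y$ that align with the top eigenvectors of $H^\infty$ are fitted quickly, and the test error is essentially at most the complexity measure $\sqrt{2y^\top(H^\infty)^{-1}y/n}$. They showed that this measure is $O(n^{-1/2})$, for all inputs in all dimensions, when the teacher's activation $\sum_pa_pt^p$ is linear plus even and $\sum_pp|a_p|<\infty$.

This condition is only sufficient. It fails for the ReLU, for $\tanh(2t)$ and for $1/(1+4t^2)$. For such teachers the eigenvector description gives no rate, since the eigenvectors depend on the data.

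**Question 1.** *Which part of a teacher does GD fit in $T$ steps, and which part does it learn from $n$ samples?*

The measure itself enters only through an upper bound, which might be loose.

**Question 2.** *Does the complexity measure decay at the true rate of the test error?*

Finally, these networks do not learn features, and this is widely seen as their main weakness.

**Question 3.** *Could another algorithm do much better on the same teachers?*

**Our results.** We answer the three questions for norm-bounded sums of units $g(Ux)$, where $g$ is a Lipschitz function of a fixed number of variables.

- Section 4 shows that the training and test errors are given by a classical quantity: the error of the best band-limited approximation to $g$, in hyperbolic coordinates, at bandwidth $\frac2\pi\log n$. The constant $\frac2\pi$ is exact.
- Section 5 computes the exponent when the error is a power of $n$. The complexity measure has the same exponent as the test error.
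- Section 6 shows that every statistical query algorithm obeys the same law, up to a constant factor in the bandwidth and a square root of a logarithm in the error.

All errors are worst-case over input distributions. A particular distribution can be much easier.

## 2 Related Work

**Distribution-free bounds.** Shalev-Shwartz et al. (2011) and Goel et al. (2017) combined kernels with polynomial approximation. They obtained sample sizes polynomial in $1/\epsilon$ for sigmoids and $2^{O(1/\epsilon)}$ for the ReLU. Allen-Zhu et al. (2019) gave another sufficient Taylor condition for GD. Kernel lower bounds for particular teachers are due to Daniely et al. (2014) and Yehudai and Shamir (2019). We borrow from the former the idea of averaging over irrelevant directions. To our knowledge, matching exponents were not known even for one sigmoid or one ReLU.

**Learning curves for a given distribution.** Sharp results are available when the spectrum of the kernel can be computed (Basri et al., 2019; Bordelon et al., 2020; Ghorbani et al., 2021; Velikanov and Yarotsky, 2021; Rizzi et al., 2026). Those rates depend on the dimension or on the input covariance. Ours depend only on the link.

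**Statistical queries.** Vempala and Wilmes (2019) proved near-optimality of GD under the uniform distribution. Gollakota et al. (2020) proved optimality of the polynomial method among correlational query algorithms for Boolean classes. Karchmer and Malach (2025) convert distribution-free gradient learning into random features, for most targets under a prior and with features that depend on the prior. For general classes, fixed features can be superpolynomially worse than statistical queries or learned features (Patel, 2026; Barzilai, 2026), so Theorem 6.1 must use the structure of the teachers. Its signed sum of neurons comes from Goel et al. (2020).

**Tools.** The substitution $t=\tanh s$ is standard in sinc approximation (Stenger, 1993). Lemma 4.2 is in the spirit of Boutet de Monvel's continuation of low frequencies to complex tubes. Lemma 4.3 adapts random tree embeddings of transport distances (Charikar, 2002). Lemma D.2 follows the Zhuk–Natanson and Kryakin approach to Whitney's inequality. Lemma A.2 is a standard stability argument (Lei and Ying, 2020), and Lemma A.3 follows Arora et al. (2019).

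## 3 Preliminaries and Overview of Results

**Notation.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$ and $\mathbb B_{\mathbb C}$ the open unit ball of $\mathbb C^k$. Let $S_\tau=\{s\in\mathbb C:|\operatorname{Im}s|<\tau\}$. Holomorphic approximants are always real at real points, and $\|\cdot\|_\infty$ is the supremum over real points. Constants $c,C>0$ may change between lines and may depend on $k$, but never on the input dimension $d$.

### 3.1 Setting: Two-Layer Network Trained by Gradient Descent

Inputs lie on the unit sphere of $\mathbb R^d$, and labels satisfy $|y|\le1$. We use the network of Arora et al. (2019), with a bias supplied by the lift $\tilde x=(x,1)/\sqrt2$:
$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\max\{w_r^\top\tilde x,0\},\qquad w_r(0)\sim\mathcal N(0,\kappa^2I),\quad a_r\sim\mathrm{unif}\{\pm1\}.$$
Without a bias, only linear plus even functions are representable. The first layer is trained by GD on $\frac12\sum_{i=1}^n(f_W(x_i)-y_i)^2$ with step size $1/n$.

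The Gram matrix is $H^\infty_{ij}=K(x_i,x_j)$, where
$$K(x,x')=\frac{v(\pi-\arccos v)}{2\pi},\qquad v=\frac{1+x^\top x'}2.$$
Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$. We state our theorems for the limiting dynamics
$$f_0=0,\qquad f_{t+1}=f_t-\frac1n\sum_{i=1}^n(f_t(x_i)-y_i)K(x_i,\cdot).\tag{1}$$
A network of width $\mathrm{poly}(n,T,1/\zeta)$ follows (1) for $T$ steps to accuracy $\zeta$, with no condition on the least eigenvalue of $H^\infty$ (Lemma A.3).

### 3.2 Teachers and Three Measures of Difficulty

Fix a *link* $g:\mathbb B\to[-1,1]$ that is $\Lambda$-Lipschitz, where $\Lambda\ge1$. The teacher class $\mathcal F_g$ consists of all finite sums
$$f(x)=\sum_jb_j\,g(U_jx),\qquad \sum_j|b_j|\le1,\quad U_j\in\mathbb R^{k\times d},\quad\|U_j\|_2\le1.$$
For $k=1$ these are the norm-bounded two-layer networks with activation $g$.

Write $\mathrm{err}(h)=(\mathbb E(h(x)-y)^2)^{1/2}$. When $h$ is trained, the expectation includes the training sample. For labels $y=f(x)$, take the supremum over $f\in\mathcal F_g$ of each of the following.

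- $\mathrm{Train}(T)$: the root mean square (RMS) training error of $f_T$ on the worst training set of any size.
- $\mathrm{Meas}(n)$: the value of $\sqrt{2y^\top(H^\infty)^{-1}y/n}$ on the worst $n$ inputs.
- $\mathrm{Test}(n)$: the value of $\inf_{0\le T\le\infty}\mathrm{err}(f_T)$, with $n$ samples, for the worst input distribution.

If inputs repeat, the inverse is a pseudo-inverse. Thus $y^\top(H^\infty)^{-1}y$ is always the least squared norm of an interpolant in $\mathcal H$. Our upper bounds use a stopping time fixed in advance.

### 3.3 Hyperbolic Bandwidth

A *chord* is a curve
$$\gamma(s)=z_0+z_1\tanh s,\qquad z_0\perp z_1,\quad z_1\ne0,\quad\|z_0\|^2+\|z_1\|^2=1,$$
or a translate of such a curve in $s$. Chords are the unit-speed geodesics of the Klein model of hyperbolic space. For $k=1$ they are the translates of $\pm\tanh s$.

Let $\mathcal B_\lambda$ be the bounded real functions on $\mathbb R$ with frequencies in $[-\lambda,\lambda]$. Equivalently, $B\in\mathcal B_\lambda$ is entire and $|B(s)|\le\|B\|_\infty e^{\lambda|\operatorname{Im}s|}$.

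**Definition 3.1.** The error of $g$ at bandwidth $\lambda$ is
$$E_g(\lambda)=\sup_{\gamma}\inf_{B\in\mathcal B_\lambda}\|g\circ\gamma-B\|_\infty .$$

We use the following classical theorem (Achieser, 1956). If $G$ is holomorphic on $S_\tau$, real on $\mathbb R$ and bounded by $M$, then
$$\inf_{B\in\mathcal B_\lambda}\|G-B\|_\infty\le3Me^{-\tau\lambda}.\tag{2}$$

### 3.4 Overview of Our Results

Informally, the main result is
$$\mathrm{Train}(n)\approx\mathrm{Test}(n)\approx E_g\big(\tfrac2\pi\log n\big).$$

Here is a heuristic for the constant. The Taylor coefficients of $K$ decay only polynomially, so along one relevant coordinate $K$ resembles $1/(1-tt')$. Substituting $t=\tanh s$ gives
$$\frac1{1-tt'}=\frac{\cosh s\,\cosh s'}{\cosh(s-s')}.$$
Up to weights this is a convolution kernel, and its Fourier transform decays like $e^{-\pi|\xi|/2}$. Frequency $\xi$ should therefore cost $e^{\pi|\xi|/2}$ steps or samples.

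## 4 Analysis of the Bandwidth

**Theorem 4.1.** *For every $k\ge1$ and $\eta\in(0,\frac12)$ there are $c,C,C_0>0$ with the following property. For every link $g$, every $n\ge2$ and every $d\ge C\log n$, both $X=\mathrm{Train}(n)$ and $X=\mathrm{Test}(n)$ satisfy*
$$E_g\big((\tfrac2\pi+\eta)\log n\big)-C\Lambda n^{-c}\ \le\ X\ \le\ C_0\,E_g\big((\tfrac2\pi-\eta)\log n\big)+C\Lambda n^{-c}.$$
*For $k=1$ one can take $C_0=1$. The upper bound holds in every dimension. The lower bound holds for a teacher with one unit.*

The proof is in Appendix B.

**Answer to Question 1.** Frequencies below $\frac2\pi\log n$ are learned under every distribution, and no stopping rule does better in the worst case. Multiplying the data by $e^{\pi/2}$ buys one more unit of bandwidth. Up to the factor $C_0$, a multi-index teacher is as hard as its hardest chord.

In the examples, $d/\log n\to\infty$.

**Example 4.1 (ReLU).** Let $g(t)=\max\{t,0\}$. The uniform distance on $\mathbb R$ from $|s|$ to the entire functions of exponential type at most $\lambda$ is $\beta_*/\lambda$. Here $\beta_*=0.28016\ldots$ is Bernstein's constant (see Varga and Carpenter, 1985; Lubinsky, 2007).

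The function $g(\tanh s)-|s|/2$ has a bounded second derivative. Convolution with an even band-limited Schwartz kernel therefore approximates it within $O(\lambda^{-2})$. Hence $E_g(\lambda)=\beta_*/(2\lambda)+O(\lambda^{-2})$, and
$$\mathrm{Train}(n)\sim\mathrm{Test}(n)\sim\frac{\pi\beta_*}{4\log n}=\frac{0.220\ldots}{\log n}.$$

**Example 4.2 (Cosine).** Let $g(t)=\cos(Wt)$ with $W\to\infty$. The Taylor criterion asks for $e^{(2+o(1))W}$ samples. In fact there is a sharp threshold at $e^{\pi W/2}$: if $(\log n)/W\to r>0$, then both errors tend to $0$ for $r>\pi/2$ and to $1$ for $r<\pi/2$.

To see this, note that $|\operatorname{Im}\tanh s|\le\tan\tau$ on $S_\tau$. For $a>1$ and small $\tau$, (2) gives $E_g(aW)\le3e^{W(\tan\tau-a\tau)}\to0$.

For $a<1$, use that $\cos(W\tanh(s/W))\to\cos s$ locally uniformly. By Montel's theorem, $\liminf E_g(aW)$ is at least the distance from $\cos$ to $\mathcal B_a$. A function at distance less than $1$ from $\cos$ vanishes in every interval $(j\pi,(j+1)\pi)$, which Jensen's formula forbids in $\mathcal B_a$. So the distance is $1$.

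### 4.1 Proof Sketch of Theorem 4.1

The upper bound assembles approximations on separate chords into one holomorphic function on $\mathbb B_{\mathbb C}$. A slight dilation of that function has controlled norm in $\mathcal H$.

**Lemma 4.2.** *Fix $\theta\in(0,\frac12]$, and let $C$ depend on $k$ and $\theta$. For each $\lambda\ge1/\theta$ there is a function $\rho$ with $\|\rho\|_1\le C$ for which the following holds. For bounded continuous $F$ on the interior of $\mathbb B$, put*
$$\mathcal S_\lambda F(z)=\mathbb E_\gamma\int_{\mathbb R}\rho(s)F(\gamma(s))\,ds,$$
*where $\gamma$ is the chord with $\gamma(0)=z$ in a uniformly random hyperbolic direction.*

*(a) $\mathcal S_\lambda F$ extends holomorphically to $\mathbb B_{\mathbb C}$, where it is bounded by $Ce^{(1+3\theta)\pi\lambda/4}\|F\|_\infty$.*

*(b) Let $0<\tau\le1$. If $G$ is holomorphic near $\overline{S_\tau}$ and $|G(s)|\le Me^{\theta\lambda(\operatorname{Re}s)^2/2}$ on $\overline{S_\tau}$, then $|\int\rho G-G(0)|\le CM\tau^{-1}e^{-(1-\theta)\tau\lambda}$.*

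*(c) The operators $\mathcal S_\lambda$ commute.*

The lower bound has two steps. First, GD cannot build up a norm much larger than $\sqrt n$, however long it runs and however close the inputs are.

**Lemma 4.3.** *Let $F$ be $\Lambda'$-Lipschitz on the sphere with $|F|\le\Lambda'$. On any $n\ge2$ points, $F$ has an interpolant with $\|h\|_{\mathcal H}\le C\Lambda'\sqrt n\log n$.*

Second, learning with a bounded norm forces $g$ to be close to a holomorphic function on every chord.

**Lemma 4.4.** *Let $d>k$, let $f(x)$ be $g$ applied to the first $k$ coordinates of $x$, and let $0<\tau<\pi/4$. Suppose that on every finite multiset of inputs, some $h$ with $\|h\|_{\mathcal H}\le M$ has RMS distance at most $\epsilon$ from $f$. Then for every chord $\gamma$ there is $G$, holomorphic and bounded by $M$ on $S_\tau$, with*
$$\|g\circ\gamma-G\|_\infty\le\epsilon+Me^{-(d-k)\cos^2(2\tau)/4}.$$

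Taking $M\approx\sqrt n$ and $\tau\approx\pi/4$ in (2) gives the bandwidth $\frac2\pi\log n$.

## 5 Analysis of Scaling Exponents

When $E_g$ decays exponentially, the remainder in Theorem 4.1 can hide the rate. We now find the rate in that case.

**Definition 5.1.** Let $\alpha(g)$ be the supremum of those $a\in(0,1]$ for which all the functions $g\circ\gamma$ extend holomorphically to $S_{a\pi/4}$ with a common bound. If there is no such $a$, put $\alpha(g)=0$.

**Theorem 5.1.** *Let $g\in C^\infty(\mathbb B)$ and $\alpha=\alpha(g)$, and let $d=d_n$ satisfy $d_n/\log n\to\infty$. Then*
$$\mathrm{Train}(n),\ \mathrm{Meas}(n),\ \mathrm{Test}(n)\ \le\ n^{-\alpha/2+o(1)}.$$
*If $\alpha<1$, none of the three is $O(n^{-\beta})$ for any $\beta>\alpha/2$.*

The proof is in Appendix C.

**Answer to Question 2.** For every smooth teacher, the worst-case complexity measure has the exponent of the worst-case test error, up to the cap $\frac12$. So does the training error. In this sense fast training is necessary as well as sufficient for generalization. The Taylor criterion of Arora et al. only reaches teachers with $\alpha=1$.

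**Example 5.1 (Sigmoids).** The image of $S_\tau$ under $\tanh$ meets the imaginary axis in $i(-\tan\tau,\tan\tau)$. The poles of $\tanh(Wt)$ are imaginary, and the nearest are $\pm i\pi/(2W)$. For $W>\pi/2$ the exponent is therefore $\frac2\pi\arctan\frac{\pi}{2W}$.

**Example 5.2 (Arctangent).** Arora et al. showed that $t\arctan(t/2)$ is learned at rate $n^{-1/2}$. For $\frac2\pi t\arctan(Wt)$ with $W>1$ their series diverges, and the exponent is $\frac2\pi\arctan(1/W)$. At $W=\sqrt3$ it is exactly $1/3$.

**Example 5.3 (Several indices).** On every chord, $1/(1+W^2\|z\|^2)$ is a multiple, by a factor at most $1$, of $1/(1+W'^2\tanh^2s)$ with $W'\le W$. Equality holds on diameters. For $W>1$ the exponent is $\frac2\pi\arctan(1/W)$, whatever $k$ is.

## 6 Comparison with Other Learning Algorithms

A statistical query (SQ) algorithm submits functions $\varphi(x,y)\in[-1,1]$ and receives their expectations up to a tolerance $\Delta$ (Kearns, 1998). If it makes at most $q$ queries, its *cost* is $q/\Delta^2$. This model includes GD with limited gradient precision on any architecture.

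**Theorem 6.1.** *Let $Q\ge2$, $0<\epsilon<\frac12$ and $d\ge\log_2Q+6$. Suppose that for each input distribution in dimension $d$, some SQ algorithm of cost at most $Q$ learns every $f\in\mathcal F_g$ from noiseless labels, to $L^2$ error $\epsilon$ with probability at least $2/3$. Then, for a constant $C=C(k)$:*

*(a) $E_g(C\log(Q/\epsilon))\le C\epsilon\sqrt{\log Q}$.*

*(b) In every dimension, for every distribution of $(x,y)$, GD with $n\ge(Q\Lambda/\epsilon)^C$ samples and $T=\lceil\sqrt n\rceil$ steps satisfies*
$$\mathrm{err}(f_T)\le\inf_{f\in\mathcal F_g}\mathrm{err}(f)+C\epsilon\sqrt{\log Q}.$$

**Answer to Question 3.** The competitor may know $g$ and the input distribution. GD knows neither and tolerates arbitrary labels, yet it loses only a polynomial in cost and a factor $\sqrt{\log Q}$ in error.

It matters that teachers are limited in norm rather than in width. The proof uses up to $16Q$ units, and it says nothing about algorithms designed for a single unit.

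### 6.1 Proof Sketch of Theorem 6.1

Suppose that a normalized $p$-th difference of $g$ along a short hyperbolic segment equals $A$. Then a signed sum of units equals $A$ times any chosen parity on $p$ bits. Parities are hard for SQ algorithms, so all these differences are $O(\epsilon)$ once $2^p\ge4Q$. An interpolation identity turns this into $\|\mathcal S_\lambda g-g\|_\infty=O(\epsilon\sqrt p)$ for $\lambda=O(p+\log(1/\epsilon))$. The details are in Appendix D.

## 7 Conclusion

For sums of multi-index units, the function $E_g$ describes how fast a wide two-layer network trains and how well it generalizes in the worst case. More coarsely, it describes what any SQ algorithm can do. We leave open the regime $d\asymp\log n$, and whether the factor $\sqrt{\log Q}$ in Theorem 6.1 is necessary.

# Appendix

## A Background on the Kernel and on Gradient Descent

We first check that
$$K(x,x')=\sum_{p\ge0}c_p(x^\top x')^p,\qquad c_p\ge c(p+1)^{-3/2},\qquad\sum_pc_p=\tfrac12.\tag{3}$$
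We have $K=v/4+v\arcsin(v)/(2\pi)$. Its coefficients in $v$ are nonnegative, and that of $v^{2l}$ is at least $cl^{-3/2}$ for $l\ge1$. Put $v=(1+u)/2$. For $1\le p\le l\le p+\sqrt p$, the coefficient of $u^p$ in $v^{2l}$ is $\binom{2l}p4^{-l}\ge cp^{-1/2}$. Summing over these $l$ gives the bound on $c_p$, and $c_0\ge1/8$.

By (3), a function $h(x)=\sum_p\langle A_p,x^{\otimes p}\rangle$ satisfies $\|h\|_{\mathcal H}^2\le\sum_p\|A_p\|_F^2/c_p$.

**Lemma A.1.** *Let $G$ be holomorphic and bounded by $M$ on $\mathbb B_{\mathbb C}$. If $0<\delta<1$ and $\|U\|_2\le1$, then $\|G((1-\delta)U\,\cdot)\|_{\mathcal H}\le CM\delta^{-k-1}$. The same bound holds for every Taylor polynomial of $G$.*

*Proof.* Write the homogeneous parts of $G$ as $G_p(z)=\langle A_p,z^{\otimes p}\rangle$ with $A_p$ symmetric. Cauchy's estimate gives $|G_p|\le M$ on the complex unit sphere. Monomials are orthogonal on that sphere, and $\mathbb E|z^\nu|^2=(k-1)!\,\nu!/(k-1+|\nu|)!$ (Rudin, 1980, §1.4). Hence
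$$\|A_p\|_F^2=\binom{p+k-1}p\mathbb E|G_p|^2\le(p+1)^{k-1}M^2.$$
Composing with $U$ does not increase $\|A_p\|_F$. So the squared norm is at most $CM^2\sum_p(1-\delta)^{2p}(p+1)^{k+1/2}\le CM^2\delta^{-k-3/2}$. ∎

**Lemma A.2.** *Let $h\in\mathcal H$, and let $e$ be the RMS of $y_i-h(x_i)$ on the training set.*

*(a) The RMS training error of $f_T$ is at most $e+\|h\|_{\mathcal H}/\sqrt T$, and $\|f_T\|_{\mathcal H}\le\|h\|_{\mathcal H}+e\sqrt T$.*

*(b) For $1\le T\le n$, we have $\mathrm{err}(f_T)\le(1+T/n)\,\mathrm{err}(h)+2\|h\|_{\mathcal H}/\sqrt T+1/n$.*

*(c) $\mathrm{Test}(n)\le2\,\mathrm{Meas}(n+1)+1/n$.*

*Proof.* (a) The iterates are linear in the labels, so we treat the labels $h(x_i)$ and $y_i-h(x_i)$ separately. Let $\Sigma=\frac1n\sum_iK(x_i,\cdot)\otimes K(x_i,\cdot)$, so that $0\preceq\Sigma\preceq I$.

The labels $h(x_i)$ give the iterate $h-(I-\Sigma)^Th$. Its norm is at most $\|h\|_{\mathcal H}$, and its mean squared training error is $\langle h,\Sigma(I-\Sigma)^{2T}h\rangle\le\|h\|_{\mathcal H}^2/T$.

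The remaining labels give a residual of RMS at most $e$. Their iterate has squared norm at most $ne^2\max_{0<\lambda\le n}(1-(1-\lambda/n)^T)^2/\lambda\le Te^2$.

(b) Draw $n+1$ samples. Run (1) on all of them, keeping the factor $1/n$, and call the iterates $F_t$ and the residuals $r_{t,i}$. Let $f^i_t$ be the run without sample $i$.

One step applies a contraction to $F_t-f_t^i$ and adds a vector of norm $|r_{t,i}|/(\sqrt2n)$. Evaluating at $x_i$ gives
$$|f^i_T(x_i)-y_i|\le|r_{T,i}|+\frac1{2n}\sum_{t<T}|r_{t,i}|.$$
Put $R_t^2=\mathbb E\,r_{t,i}^2$. Minkowski's inequality gives $\mathrm{err}(f_T)\le R_T+\frac1{2n}\sum_{t<T}R_t$. We have $R_0\le1$. The proof of (a) applies to $F_t$ and gives $R_t\le\mathrm{err}(h)+\|h\|_{\mathcal H}/\sqrt t$ for $t\ge1$. Now sum over $t$.

(c) Repeat (b) with $T=n$, taking for $h$ the least-norm interpolant of the $n+1$ samples. Its norm is at most $\sqrt n\,\mathrm{Meas}(n+1)$. ∎

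**Lemma A.3.** *There is a polynomial $P=P(n,T,1/\zeta)$ with the following property. Fix $\zeta\in(0,1)$, a training set and a test point $x_0$. If $\kappa\le1/P$ and $m\kappa^2\ge P$, then with probability at least $1-\zeta$ we have $|f_{W(T)}(x_i)-f_T(x_i)|\le\zeta$ for all $0\le i\le n$.*

*Proof.* Put $\nu=\zeta/(20T^2)$, $R=2T/\sqrt m$ and $u_i(t)=f_{W(t)}(x_i)$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ the following hold for all $i,j$.

- $|u_i(0)|\le\nu$, since its second moment is at most $\kappa^2$.
- At most a fraction $\nu$ of the neurons have $|w_r(0)^\top\tilde x_i|\le R$, since the expected fraction is at most $R/\kappa$.
- The initial Gram entry $\frac{\tilde x_i^\top\tilde x_j}m\sum_r\mathbb I\{w_r(0)^\top\tilde x_i\ge0,\ w_r(0)^\top\tilde x_j\ge0\}$ is within $\nu$ of $K(x_i,x_j)$, since its variance is at most $1/m$.

Suppose the RMS training residual is at most $2$ up to time $t<T$. Each neuron then moves at most $2/\sqrt m$ per step, so only the neurons in the second item can switch on $x_i$. Consequently
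$$u_i(t+1)-u_i(t)=-\frac1n\sum_j\tilde H_{ij}(u_j(t)-y_j),\qquad|\tilde H_{ij}-K(x_i,x_j)|\le3\nu.$$
This is (1) with a perturbation of at most $6\nu$ per coordinate. Since $I-H^\infty/n$ is a contraction, the RMS discrepancy on the training set stays below $7\nu T\le1$. This continues the induction. Each individual discrepancy grows by at most $\frac72\nu T+6\nu$ per step, so it ends below $11\nu T^2\le\zeta$. ∎

Lemma A.2(a) gives $|f_T|\le\sqrt T$. If the network's output is clipped at $\pm\sqrt T$, its test error therefore differs from that of $f_T$ by at most $\zeta+2\sqrt{T\zeta}$.

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Choose a real radial Schwartz function $\Psi$ on $\mathbb R^k$ whose Fourier transform equals $1$ on the unit ball and vanishes outside radius $1+\theta$. Its restriction $\Psi(r)$ to a line through the origin is even and entire, with $|\Psi(r)|\le Ce^{(1+\theta)|\operatorname{Im}r|}$. Put $\mu=\theta\lambda\ge1$ and
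$$\rho_0(s)=\tfrac12|\mathbb S^{k-1}|\,\lambda^k|s|^{k-1}\Psi(\lambda s),\qquad\rho(s)=\rho_0(s)e^{-\mu s^2}.$$
The quantities $\|\rho_0\|_1$, $\|s\rho_0\|_\infty$ and $\|s\rho_0'\|_1$ are finite and independent of $\lambda$. Therefore
$$\sup_s|s\rho(s)|e^{\mu s^2/2}+\int(|\rho|+|s\rho'|)e^{\mu s^2/2}ds\le C.\tag{4}$$

**Part (b).** For $|a|<1$, the function $u\mapsto\cos(a\|u\|)$ extends to an entire function on $\mathbb C^k$ bounded by $e^{|a|\|\operatorname{Im}u\|}$. By the Paley–Wiener–Schwartz theorem, its spectrum lies in the ball of radius $|a|$. Hence
$$\hat\rho_0(\xi)=\int_{\mathbb R^k}\Psi(u)\cos(\xi\|u\|/\lambda)\,du=1\qquad\text{for }|\xi|<\lambda.$$
Let $G_1(s)=G(s)e^{-\mu s^2}$. Shifting the contour to $\operatorname{Im}s=\pm\tau$ gives $|\hat G_1(\xi)|\le CMe^{\mu\tau^2-\tau|\xi|}$. The claim follows from $\mu\tau^2\le\theta\lambda\tau$ and
$$\int\rho G-G(0)=\frac1{2\pi}\int_{|\xi|\ge\lambda}(\hat\rho_0-1)\hat G_1\,d\xi .$$

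**Part (a).** Use the form $[X,Y]=X_0Y_0-\sum_{i\ge1}X_iY_i$. Identify $z$ with the point $Z=(1,z)/\sqrt{1-z^\top z}$ of the hyperboloid $\mathbb H=\{Y:[Y,Y]=1,\ Y_0>0\}$. The distance $r$ from $Z$ to $Y$ satisfies $\cosh r=[Z,Y]$. In polar coordinates,
$$\mathcal S_\lambda F(z)=\int_{\mathbb H}J(r)F(Y)\,dY,\qquad J(r)=\lambda^k\Psi(\lambda r)e^{-\mu r^2}\Big(\frac r{\sinh r}\Big)^{k-1}.\tag{5}$$
Since $J$ is even and holomorphic on $S_{\pi/2}$, it is a holomorphic function of $\cosh r$ on the right half-plane.

Now let $z\in\mathbb B_{\mathbb C}$. Define $Z=A+iB$ by the same formula, using the principal square root. From $[Z,Z]=1$ we get $[A,A]-[B,B]=1$ and $[A,B]=0$. Also $A_0>0$ and
$$[A,A]+[B,B]=[Z,\bar Z]=\frac{1-\|z\|^2}{|1-z^\top z|}>0.$$
So $[A,A]>\frac12$, and the form is negative definite on the orthogonal complement of $A$. Thus $[A,A]=\cos^2\vartheta$ and $[B,B]=-\sin^2\vartheta$ for some $\vartheta\in[0,\pi/4)$.

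If $Y$ is at distance $t$ from $A/\cos\vartheta\in\mathbb H$, then
$$[Z,Y]=\cos\vartheta\cosh t+i\omega\sin\vartheta\sinh t\qquad\text{for some }\omega\in[-1,1].$$
This number has positive real part, so it equals $\cosh(r_1+ir_2)$ with $|r_2|<\pi/2$. Comparing real and imaginary parts,
$$\cosh r_1\cos r_2=\cos\vartheta\cosh t,\qquad|\sinh r_1\sin r_2|\le\sin\vartheta\sinh t.$$
If $|r_2|>\vartheta$, the first relation gives $|r_1|>t$, which contradicts the second. So $|r_2|<\pi/4$. The first relation also gives $\cosh r_1\ge\cosh t/\sqrt2$, and hence $|r_1|\ge t-2$. Therefore
$$|J(r_1+ir_2)|\le C\lambda^ke^{(1+\theta)\pi\lambda/4+\mu\pi^2/16}\,e^{-(t-2)_+^2}.$$
The last factor is integrable against $\sinh^{k-1}t\,dt$. So (5) converges locally uniformly on $\mathbb B_{\mathbb C}$ and obeys the stated bound.

**Part (c).** By (5), the kernel of $\mathcal S_\lambda\mathcal S_{\lambda'}$ is invariant under isometries. It thus depends only on distance and is symmetric. Its transpose is the kernel of $\mathcal S_{\lambda'}\mathcal S_\lambda$. ∎

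### B.2 Proof of Lemma 4.3

We may assume that the points are distinct. By duality it suffices to prove, for all $v\in\mathbb R^n$,
$$\Big|\sum_iv_iF(x_i)\Big|\le C\Lambda'\sqrt n\log n\,\sqrt{v^\top H^\infty v}.\tag{6}$$

Let $\mathcal P_0$ be the trivial partition of the points. For $j\ge1$, cut the points by a Poisson process of hyperplanes $\{w^\top x=t\}$ with intensity $2^j\sqrt{\pi/2}\;\mathcal N(0,I)(dw)\,dt$. Couple these processes increasingly. This gives nested partitions $\mathcal P_j$, in which $x$ and $x'$ share a cell with probability $e^{-2^j\|x-x'\|}$.

With $u=x^\top x'$ and $a\ge1$, we have
$$e^{-a\|x-x'\|}=\frac a{\sqrt{2\pi}}\int_0^\infty e^{-t(1-u)}\,t^{-3/2}e^{-a^2/(2t)}\,dt.$$
The constant term in $u$ is at most $1$. For $p\ge1$, the coefficient of $u^p$ is at most $a\Gamma(p-\frac12)/p!\le Cac_p$, by (3). So this kernel is dominated by $CaK$. Writing $v(A)=\sum_{i\in A}v_i$, we get for all $j\ge0$
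$$\mathbb E\sum_{A\in\mathcal P_j}v(A)^2\le C2^j\,v^\top H^\infty v.$$

Let $D_j$ be the largest diameter of a cell of $\mathcal P_j$. Then $D_0\le2$, and $\Pr(D_j>r)\le n^2e^{-2^jr}$ for $j\ge1$. Hence $\mathbb ED_j^2\le C4^{-j}\log^2n$.

Almost surely the cells are eventually singletons. Choose a representative point in each cell and telescope:
$$\Big|\sum_iv_iF(x_i)\Big|\le\Lambda'\Big|\sum_iv_i\Big|+\Lambda'\sum_{j\ge1}D_{j-1}\sqrt n\Big(\sum_{A\in\mathcal P_j}v(A)^2\Big)^{1/2}.$$
Take expectations and apply Cauchy–Schwarz. The $j$-th term is at most $C2^{-j/2}\Lambda'\sqrt n\log n\sqrt{v^\top H^\infty v}$, which proves (6). ∎

### B.3 Proof of Lemma 4.4

**Step 1: one function works everywhere.** Fix a finite set of inputs. The weighted squared error is convex in $h$ and linear in the weights, and rational weights are dense. By the minimax theorem, some $h$ with $\|h\|_{\mathcal H}\le M$ is within $\epsilon$ of $f$ at every point of the set. The ball of $\mathcal H$ is weakly compact, so a single such $h$ satisfies $\|h-f\|_\infty\le\epsilon$.

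**Step 2: averaging.** After a translation, $\gamma(s)=z_0+z_1\tanh s$. Let $\xi$ be uniform on the unit sphere of $\mathbb R^{d-k}$, and put
$$\bar h(s)=\mathbb E_\xi\,h\big(\gamma(s),\ \|z_1\|\operatorname{sech}(s)\,\xi\big).$$
Then $\|\bar h-g\circ\gamma\|_\infty\le\epsilon$. Moreover, $\bar h$ has norm at most $M$ in the RKHS of $\mathbb E_\zeta K_\zeta$. Here $\zeta=\xi^\top\xi'$ for independent copies $\xi,\xi'$, and
$$K_\zeta(s,s')=\sum_pc_p\big(\gamma(s)^\top\gamma(s')+\zeta\|z_1\|^2\operatorname{sech}s\operatorname{sech}s'\big)^p.$$
This is a power series in $\zeta$ whose coefficients are positive semidefinite kernels. Put $\zeta_0=\cos2\tau$. Since $\Pr(|\zeta|>\zeta_0)\le2e^{-(d-k)\zeta_0^2/2}$, we get
$$\mathbb E_\zeta K_\zeta\preceq K_{\zeta_0}+2e^{-(d-k)\zeta_0^2/2}K_1 .$$
By the inclusion and sum theorems for kernels (Aronszajn, 1950), $\bar h=G+R$, where $G$ and $R$ have norm at most $M$ in the spaces of the first and second summand. Since $K_1(s,s)=\frac12$, we have $\|R\|_\infty\le Me^{-(d-k)\zeta_0^2/4}$.

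**Step 3: continuation.** Put $v(s)=(\gamma(s),\sqrt{\zeta_0}\|z_1\|\operatorname{sech}s)$. Then
$$G(s)=\sum_p\sqrt{c_p}\,\langle A_p,v(s)^{\otimes p}\rangle\qquad\text{with}\quad\sum_p\|A_p\|_F^2\le M^2.$$
For $s\in S_\tau$ we have $|\cosh s|^2-|\sinh s|^2=\cos(2\operatorname{Im}s)>\zeta_0$. Thus
$$\|v(s)\|^2=\|z_0\|^2+\|z_1\|^2\frac{|\sinh s|^2+\zeta_0}{|\cosh s|^2}\le1.$$
By Cauchy–Schwarz, the series converges uniformly on $S_\tau$ and is bounded by $M$. ∎

### B.4 Proof of Theorem 4.1

The quantities $X$ and $E_g$ lie in $[0,1]$, so we may assume that $n$ is large.

**Upper bound.** Put $\lambda'=(\frac2\pi-\eta)\log n$ and $E=E_g(\lambda')+1/n$. On each chord, choose $B\in\mathcal B_{\lambda'}$ within $E$ of $g\circ\gamma$. Then $\|B\|_\infty\le3$. We claim that some holomorphic $G$ satisfies
$$|G|\le Cn^{1/2-\eta/4}\ \text{ on }\mathbb B_{\mathbb C},\qquad\|G-g\|_\infty\le C_0E+Cn^{-\eta/4}.$$

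If $k=1$, take $G=B\circ\operatorname{artanh}$. The claim holds with $C_0=1$, because $\operatorname{artanh}$ maps the unit disc onto $S_{\pi/4}$.

In general, take $G=\mathcal S_\lambda g$ with $\lambda=(\frac2\pi-\frac\eta2)\log n$ and $\theta=\eta/12$. Lemma 4.2(a) gives the first bound. For each chord, Lemma 4.2(b) with $\tau=1$ gives
$$\Big|\int\rho\cdot(g\circ\gamma)-g(\gamma(0))\Big|\le(\|\rho\|_1+1)E+Ce^{\lambda'-(1-\theta)\lambda}.$$
Averaging over chords gives the second bound.

Let $\delta=n^{-\eta/(8k+8)}$. For $f=\sum_jb_jg(U_j\,\cdot)$, put $h=\sum_jb_jG((1-\delta)U_j\,\cdot)$. Lemma A.1 and the Lipschitz bound give
$$\|h\|_{\mathcal H}\le Cn^{1/2-\eta/8},\qquad\|h-f\|_\infty\le C_0E+Cn^{-\eta/4}+\Lambda\delta.$$
Apply Lemma A.2(a) for $\mathrm{Train}(n)$. For $\mathrm{Test}(n)$, apply Lemma A.2(b) with $T=\lceil n^{1-\eta/8}\rceil$.

**Lower bound.** Take the teacher of Lemma 4.4 and $M=C\Lambda\sqrt n\log n$.

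With $n$ samples, every iterate has norm at most $M$, by Lemmas 4.3 and A.2(a). Sample from the uniform distribution on a multiset, stop at a nearly optimal time, and choose a sample whose error is no worse than average. This verifies the hypothesis of Lemma 4.4 with $\epsilon=\mathrm{Test}(n)+1/n$.

After $n$ steps on any training set, the iterate has norm at most $\sqrt n$. So the hypothesis also holds with $\epsilon=\mathrm{Train}(n)$.

In both cases, Lemma 4.4 and (2) give
$$E_g(\lambda)\le X+\frac1n+Me^{-(d-k)\cos^2(2\tau)/4}+3Me^{-\tau\lambda}.$$
Take $\lambda=(\frac2\pi+\eta)\log n$, and choose $\tau<\pi/4$ with $\tau(\frac2\pi+\eta)>\frac12$. When $d\ge C\log n$, the last three terms sum to at most $C\Lambda n^{-c}$. ∎

## C Proofs for Section 5

In this section constants may depend on $g$ and on the fixed auxiliary parameters, but not on $n$, $d$ or the chord.

### C.1 Upper Bounds in Theorem 5.1

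We construct polynomials $P_n$ such that, uniformly over $\|U\|_2\le1$,
$$\|g-P_n\|_\infty+\mathrm{Lip}(g-P_n)\le n^{-\alpha/2+o(1)},\qquad\|P_n(U\,\cdot)\|_{\mathcal H}\le n^{(1-\alpha)/2+o(1)}.\tag{7}$$
If $\alpha=0$, take $P_n=0$. Otherwise fix $0<a<\alpha$, and fix $\theta>0$ small compared with $a$.

**Step 1: a holomorphic approximant.** Lemma 4.2(b) gives $\|g-\mathcal S_\lambda g\|_\infty\le Ce^{-(1-\theta)a\pi\lambda/4}$. By Lemma 4.2(c),
$$\mathcal S_{\lambda+1}g-\mathcal S_\lambda g=\mathcal S_{\lambda+1}(g-\mathcal S_\lambda g)-\mathcal S_\lambda(g-\mathcal S_{\lambda+1}g).$$
This identity extends to $\mathbb B_{\mathbb C}$, where Lemma 4.2(a) bounds the right side by $Ce^{(1-a+4\theta)\pi\lambda/4}$. Sum in unit steps up to $\lambda=\frac2\pi\log n$. The function $G=\mathcal S_\lambda g$ then satisfies
$$\|G-g\|_\infty\le Cn^{-(1-\theta)a/2},\qquad|G|\le Cn^{(1-a+4\theta)/2}\ \text{ on }\mathbb B_{\mathbb C}.$$

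**Step 2: dilation.** Put $\delta=n^{-\theta}$, $N=\lceil1/\theta\rceil$ and
$$\tilde G(z)=\sum_{i=1}^N(-1)^{i+1}\binom NiG((1-i\delta)z).$$
Since $g$ is smooth, the same combination of values of $g$ equals $g(z)+O(\delta^N)=g(z)+O(1/n)$.

Let $P_n$ be the Taylor polynomial of $\tilde G$ of degree $\lceil n^{2\theta}\rceil$. By Cauchy's estimate, the discarded tail is at most $\mathrm{poly}(n)\,e^{-n^\theta}$ on $\mathbb B$. So $\|g-P_n\|_\infty\le Cn^{-(1-\theta)a/2}$. Lemma A.1 gives $\|P_n(U\,\cdot)\|_{\mathcal H}\le Cn^{(1-a)/2+O(\theta)}$.

**Step 3: the Lipschitz constant.** A polynomial $P$ of degree $D$ satisfies $\|\nabla P\|_\infty\le D^2\|P\|_\infty$ on $\mathbb B$ (Kellogg, 1928). Apply this to each term of $g-P_n=\sum_{j\ge0}(P_{2^{j+1}n}-P_{2^jn})$. The result is $\mathrm{Lip}(g-P_n)\le Cn^{-a/2+O(\theta)}$.

Letting $a\uparrow\alpha$ and $\theta\downarrow0$ slowly with $n$ gives (7).

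For a teacher $f$, put $h=\sum_jb_jP_n(U_j\,\cdot)$. Lemma A.2(a) and (b), with $T=n$, bound $\mathrm{Train}(n)$ and $\mathrm{Test}(n)$. To bound $\mathrm{Meas}(n)$, add to $h$ the interpolant of $f-h$ given by Lemma 4.3. The sum interpolates $f$ and has norm at most $n^{(1-\alpha)/2+o(1)}$. ∎

### C.2 Lower Bounds in Theorem 5.1

Let $\alpha<1$, and suppose that one of the three quantities is $O(n^{-\beta})$ with $\alpha/2<\beta\le\frac12$. By Lemma A.2(c), after shifting the sequence $d_n$, we may assume that it is $\mathrm{Train}$ or $\mathrm{Test}$.

In both cases the relevant iterates have norm at most $n^{(1-\alpha)/2+o(1)}$. For $\mathrm{Train}$ this follows from Lemma A.2(a) and (7). For $\mathrm{Test}$ it follows from Lemma A.2(a) and the upper bound on $\mathrm{Meas}$.

Fix $\tau<\pi/4$ and $\beta'>(1-\alpha)/2$. Apply Lemma 4.4 as in Section B.4, with $n=2^j$ and $j$ large. For each chord we get functions $G_j$ with
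$$|G_j|\le C2^{j\beta'}\ \text{ on }S_\tau,\qquad\|G_j-g\circ\gamma\|_\infty\le C2^{-j\beta}.$$
For $0<\vartheta<1$, the three-lines theorem gives
$$|G_{j+1}-G_j|\le C2^{-j((1-\vartheta)\beta-\vartheta\beta')}\quad\text{on }S_{\vartheta\tau}.$$
If $\vartheta<\beta/(\beta+\beta')$, these bounds are summable. Then every $g\circ\gamma$ extends to $S_{\vartheta\tau}$, with a common bound.

Let $\tau\uparrow\pi/4$ and $\beta'\downarrow(1-\alpha)/2$. This gives $\alpha\ge2\beta/(2\beta+1-\alpha)$. Since $\alpha<1$, it follows that $\alpha\ge2\beta$, a contradiction. ∎

## D Proofs for Section 6

Let $p=2l$ be the least even integer with $2^p\ge4Q$, so that $p+2\le d$.

Fix a chord $\gamma(s)=z_0+z_1\tanh(s_*+s)$. Put $t_*=\tanh s_*$, $z=\gamma(0)$, $v=(1-t_*^2)z_1$ and $\nu=1-\|z\|^2$. Direct computation gives
$$\gamma(s)=z+\frac{u(s)}4\,v,\qquad u(s)=\frac{4\sinh s}{\cosh s+t_*\sinh s},\qquad z^\top v=t_*\nu,\qquad\|v\|^2=(1-t_*^2)\nu.$$
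Let $\psi(u)=g(z+uv/4)$ for $|u|\le1$. With $\omega$ uniform on $\{\pm1\}^p$, define the normalized difference
$$D_h\psi(u)=\mathbb E_\omega\Big[\omega_1\cdots\omega_p\;\psi\Big(u+h\sum_i\omega_i\Big)\Big].$$

**Lemma D.1.** *Under the hypothesis of Theorem 6.1, $|D_h\psi(u)|\le2\epsilon$ whenever $h\ge0$ and $|u|+ph\le1$.*

*Proof.* Put $a=\sqrt{1-\nu/2}$. For $e\in\{\pm1\}^p$, let
$$\xi(e)=\big(1/\sqrt2,\ e/\sqrt{2p}\big),\qquad x(e)=\big(a,\ \sqrt{\nu/2}\,\xi(e),\ 0\big).$$
Each $x(e)$ is a unit vector. Take $e$ uniform.

For $w\in\mathbb R^{p+1}$ with $\|w\|\le\frac12$, the matrix $U=[\,z/a,\ \sqrt{2/\nu}\,vw^\top,\ 0\,]$ maps $x(e)$ to $z+(w^\top\xi(e))v$. It satisfies $UU^\top\preceq zz^\top/a^2+vv^\top/(2\nu)\preceq I$, because
$$v^\top(I-zz^\top/a^2)^{-1}v=\|v\|^2+\frac{2(z^\top v)^2}\nu\le2\nu.$$

For $S\subseteq[p]$ and any $\omega$, the affine function
$$\ell_\omega(e)=u+h\sum_{i\notin S}\omega_i+h\sum_{i\in S}\omega_ie_i$$
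equals $4w^\top\xi(e)$ for a vector with $\|w\|^2\le(2+2p^2h^2)/16\le\frac14$. So $\mathbb E_\omega[\omega_1\cdots\omega_p\,\psi(\ell_\omega(e))]$ is realized by a teacher in $\mathcal F_g$. Substituting $\omega_ie_i$ for $\omega_i$ when $i\in S$ shows that it equals $A\chi_S(e)$, where $A=D_h\psi(u)$ and $\chi_S(e)=\prod_{i\in S}e_i$.

Suppose $|A|>2\epsilon$. We apply the usual argument for parities. On these teachers, a query has the form $\varphi_0(e)+\varphi_1(e)\chi_S(e)$, where $\varphi_0,\varphi_1$ do not depend on $S$ and $|\varphi_1|\le1$. By Parseval's identity, the answer $\mathbb E\varphi_0$ is valid for all but $\Delta^{-2}$ sets $S$.

Fix the algorithm's randomness and give this answer whenever it is valid. The run is then the same for all but $Q$ sets. Its output is within $\epsilon$ of at most one teacher, since distinct teachers are $\sqrt2|A|$ apart. For a random $S$, the success probability is at most $(Q+1)/2^p\le\frac12$, a contradiction. ∎

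**Lemma D.2.** *Let $F(u)=\int_0^u\psi$. Let $L$ be the polynomial of degree at most $p$ that interpolates $F$ at the nodes $j/l$, $|j|\le l$. Then $R=F-L$ satisfies*
$$|R(u)|\le4\epsilon\sqrt p\,|u|\,e^{pu^2}\qquad\text{for }|u|\le\tfrac12,$$
*and $|L'(u)|\le(3(2+|u|))^p$ for all $u\in\mathbb C$.*

*Proof.* By Newton's remainder formula, $R(u)$ is $\prod_{|j|\le l}(u-j/l)$ times the divided difference, at the nodes, of
$$u'\mapsto\frac{F(u')-F(u)}{u'-u}=\int_0^1\psi((1-t)u+tu')\,dt.$$
The nodes are equally spaced, so this divided difference is
$$\frac{p^p}{p!}\int_0^1D_{t/p}\psi((1-t)u)\,dt.$$
Lemma D.1 bounds the integrand by $2\epsilon$. Hence
$$|R(u)|\le2\epsilon\,\frac{4^l}{\binom{2l}l}\,|u|\prod_{j=1}^l\Big|1-\frac{l^2u^2}{j^2}\Big|.$$
We have $4^l/\binom{2l}l\le2\sqrt l$. By Euler's product for the sine, the last product is at most $\prod_{j>l}(1-l^2u^2/j^2)^{-1}\le e^{pu^2}$. This proves the first claim.

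Since $|F|\le1$, Lagrange's formula gives $|L(u)|\le(1+|u|)^pp^p/p!\le(3(1+|u|))^p$. Cauchy's estimate on a unit circle gives the second claim. ∎

**Proof of Theorem 6.1.** Use Lemma 4.2 with $\theta=\frac12$ and $\lambda=C_1(p+\log(1/\epsilon))$, where $C_1=C_1(k)$ is large. Thus $\mu=\lambda/2$.

Put $G(s)=L'(u(s))$. On $\overline{S_1}$, the real part of $\cosh s+t_*\sinh s$ is at least $e^{-|\operatorname{Re}s|}\cos1$. So $|u(s)|\le8e^{2|\operatorname{Re}s|}$ there, and $|G(s)|\le C^pe^{p(\operatorname{Re}s)^2}$. Decompose
$$\int\rho\cdot(g\circ\gamma)-g(z)=\Big(\int\rho G-G(0)\Big)+\big(G(0)-g(z)\big)+\int\rho\cdot(g\circ\gamma-G).$$

The first term is at most $C^pe^{-\lambda/2}\le\epsilon$ in absolute value, by Lemma 4.2(b). The second equals $-R'(0)$, and $|R'(0)|\le4\epsilon\sqrt p$ by Lemma D.2.

In the third term, the range $|s|>\frac1{10}$ contributes at most $C^pe^{-(\mu-p)/100}\le\epsilon$. On $|s|\le\frac1{10}$ we have $|u(s)|\le5|s|\le\frac12$ and
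$$g\circ\gamma-G=(R\circ u)'/u'.$$
On this range, $1/u'=(\cosh s+t_*\sinh s)^2/4$ and its derivative are bounded. Lemma D.2 gives $|R(u(s))|\le C\epsilon\sqrt p\,|s|e^{\mu s^2/2}$. Integrating by parts and using (4), this range contributes at most $C\epsilon\sqrt p$.

The chord was arbitrary, so
$$\|\mathcal S_\lambda g-g\|_\infty\le C\epsilon\sqrt{\log Q}.$$
By Lemma 4.2(a), $|\mathcal S_\lambda g|\le Ce^{2\lambda}\le(Q/\epsilon)^C$ on $\mathbb B_{\mathbb C}$.

For part (a), note that every chord maps $S_{\pi/4}$ into $\mathbb B_{\mathbb C}$, and apply (2) to $(\mathcal S_\lambda g)\circ\gamma$.

For part (b), use Lemma A.1 with $\delta=\epsilon/\Lambda$. In any dimension, each $f\in\mathcal F_g$ is uniformly within $C\epsilon\sqrt{\log Q}$ of some $h$ with $\|h\|_{\mathcal H}\le(Q\Lambda/\epsilon)^{C}$. Lemma A.2(b) with $T=\lceil\sqrt n\rceil$ completes the proof. ∎
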